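# Label-Optimal Agnostic Active Learning Can Require Large Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

To come within $\varepsilon$ of a best-in-class error rate $\beta$, the AVID active learning algorithm of Hanneke (2025) returns a predictor assembled from $O(\beta/\varepsilon)$ concepts. We prove that in the worst case, up to logarithmic factors, this size is necessary for its query complexity guarantee, however the predictor is represented. The lower bound holds for a class of $2M$ decision stumps. At constant confidence, and for $1\le\beta^2/\varepsilon^2\le M\le 1/\beta$, this class has query complexity $\tilde\Theta(M)$. If the output must lie in a hypothesis class of VC dimension $D\ge 6\log_2(2M)$, chosen before any data are seen, the optimal query complexity becomes $\tilde\Theta(M+M\beta/(D\varepsilon))$. The same trade-off governs the number of concepts evaluated per prediction, and for that measure a polynomial gap persists for some classes of constant VC dimension. We also give an upper bound of the same form for every VC class, with an extra factor of its VC dimension.

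## 1 Introduction

An active learner chooses which examples in an unlabeled pool are to be labeled. In the agnostic setting, it must nearly match the best concept in a class $\mathbb C$ with no assumption on the noise. Hanneke (2025) determined the leading term in the number of labels needed, and obtained a nearly optimal second term governed by the star number. His algorithm, AVID, does not return a member of $\mathbb C$. Its output combines a number of concepts that grows with the ratio of the best-in-class error rate to the desired excess error.

In neighboring settings, large outputs are essentially unnecessary. For passive binary classification, empirical risk minimization over $\mathbb C$ is optimal up to a logarithmic factor. In realizable active learning, any output can be replaced by a nearby concept using only unlabeled data, at the cost of a constant factor in the error. One might therefore expect that AVID's predictor could be replaced by a small ensemble, or compressed after training into a small model of some other kind. This leads to the question:

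> *Can an agnostic active learner always be economical in both its labels and the size of its predictor?*

We show that it cannot, even for decision stumps, and for that class we determine the exchange rate between the two resources up to logarithmic factors. The main lower bound applies to *every* output class of a given VC dimension, including classes unrelated to $\mathbb C$. The amount of computation, memory, and unlabeled data used in training is unrestricted.

## 2 Background and Summary of the Main Result

Let $\mathbb C$ be a class of at least three functions $\mathcal X\to\{0,1\}$, with finite VC dimension $\mathsf d$. We adopt the measurability conventions of Hanneke (2025). The *star number* $\mathfrak s$ is the supremum of those $n$ for which there are points $x_1,\dots,x_n$ and concepts $h_0,\dots,h_n$ such that, among these points, each $h_i$ with $i\ge1$ differs from $h_0$ exactly at $x_i$. For a distribution $P$ on $\mathcal X\times\{0,1\}$, write $P_X$ for its marginal and $\mathrm{er}_P(h)=P(h(X)\ne Y)$. A learner, possibly randomized, sees the instances in a sufficiently large i.i.d. sample and sequentially queries their labels. **Throughout, we assume $0<\varepsilon<1/8$ and $\varepsilon\le\beta\le1/2$.**

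For a set $\mathbb H$ of classifiers, let $\mathrm{QC}(\varepsilon;\beta,\mathbb C,\mathbb H)$ be the least $Q$ for which some learner has the following guarantee. For every $P$ with $\inf_{h\in\mathbb C}\mathrm{er}_P(h)\le\beta$, with probability at least $9/10$, it makes at most $Q$ queries and returns $\hat h\in\mathbb H$ with $\mathrm{er}_P(\hat h)\le\inf_{h\in\mathbb C}\mathrm{er}_P(h)+\varepsilon$. Write $\mathrm{QC}_a$ when the output is unrestricted. Theorem 3 of Hanneke (2025), which incorporates earlier lower bounds, gives

$$
\Omega\Big(\mathsf d\frac{\beta^2}{\varepsilon^2}+\min\Big\{\mathfrak s,\frac1\varepsilon\Big\}\Big)\le \mathrm{QC}_a(\varepsilon;\beta,\mathbb C)\le O\Big(\mathsf d\frac{\beta^2}{\varepsilon^2}\Big)+\tilde O\Big(\mathsf d\min\Big\{\mathfrak s,\frac1\varepsilon\Big\}\Big).\tag{1}
$$

A tilde hides factors polylogarithmic in $1/\varepsilon$ and, for finite classes, in $|\mathbb C|$. The predictor attaining the upper bound has the form

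$$
h_0\mathbb 1_{\Delta}+\mathrm{Maj}(h_1,h_2,h_3)\mathbb 1_{\mathcal X\setminus\Delta},\qquad \Delta=\bigcup_{i=1}^{J}\{f_i\ne g_i\},\tag{2}
$$

where all $h_i,f_i,g_i$ belong to $\mathbb C$ and $J=O(\beta/\varepsilon)$.

We consider two ways to limit the size of a predictor.

- **Capacity.** Let $\mathrm{QC}^{\mathrm{vc}}_D(\varepsilon;\beta,\mathbb C)$ be the minimum of $\mathrm{QC}(\varepsilon;\beta,\mathbb C,\mathbb H)$ over all $\mathbb H$ with $\mathrm{VC}(\mathbb H)\le D$. The class $\mathbb H$ may depend on $\mathbb C,\varepsilon,\beta$, but not on $P$ or the data. This covers, for example, every output format of $D$ bits.
- **Evaluation cost.** Let $\mathbb T_k(\mathbb C)$ be the set of decision trees of depth at most $k$ whose internal nodes evaluate concepts of $\mathbb C$. Let $\mathrm{QC}^{\mathrm{tree}}_k$ be the query complexity with $\mathbb H=\mathbb T_k(\mathbb C)$. This covers every Boolean combination of $k$ concepts.

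**Contributions of this Work:** We show that for decision stumps, limiting either measure of size to $D$ multiplies the star number in (1) by $1+\beta/(D\varepsilon)$, up to logarithmic factors. Hence the guarantee (1) cannot in general be attained with predictors substantially smaller than (2). Hanneke (2025, Appendix G) asks whether a proper learner can attain it. A negative answer is the case $k=1$ of our lower bound. The full result shows that a polynomial loss remains at size $(\beta/\varepsilon)^{1-c}$, for every fixed $c\in(0,1)$. Up to logarithmic factors, the term $\mathsf d\beta^2/\varepsilon^2$ is unaffected.

## 3 Main Results

For $M\ge2$, let $\mathcal X=\{-1,0,1\}^M$ and let $\mathbb S_M$ consist of the $2M$ decision stumps $x\mapsto\mathbb 1[x_i=z]$, for $i\le M$ and $z\in\{-1,1\}$. This class has $\mathsf d\le\log_2(2M)$ and $M\le\mathfrak s<2M$. The standard basis vectors witness the lower bound on $\mathfrak s$.

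**Theorem 1.** *For all integers $M\ge2$ and $D,k\ge1$,*

$$
\mathrm{QC}^{\mathrm{vc}}_D(\varepsilon;\beta,\mathbb S_M)=\Omega\Big(\min\Big\{\frac{M\beta}{D\,\varepsilon\log^4(1/\varepsilon)},\frac1\varepsilon\Big\}\Big),
$$

$$
\mathrm{QC}^{\mathrm{tree}}_k(\varepsilon;\beta,\mathbb S_M)=\Omega\Big(\min\Big\{\frac{M\beta}{k\,\varepsilon\log^2(1/\varepsilon)},\frac1\varepsilon\Big\}\Big).
$$

The next theorem gives a corresponding upper bound for every class. Its algorithm stops AVID when the size budget is exhausted, and then spends additional labels choosing among the surviving concepts.

**Theorem 2.** *For every $\mathbb C$ and every integer $k\ge6$, there is a class $\mathbb H_k\subseteq\mathbb T_k(\mathbb C)$, obtained by applying one fixed Boolean function to all $k$-tuples of concepts, such that*

$$
\mathrm{QC}(\varepsilon;\beta,\mathbb C,\mathbb H_k)=O\left(\mathsf d\log^2\Big(\frac1\varepsilon\Big)\left(\frac{\beta^2}{\varepsilon^2}+\min\Big\{\mathfrak s\Big(1+\frac{\beta}{k\varepsilon}\Big),\frac1\varepsilon\Big\}\right)\right).
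$$

**Corollary 3.** *For $M\ge2$ and $D\ge6\log_2(2M)$,*

$$
\mathrm{QC}^{\mathrm{vc}}_D(\varepsilon;\beta,\mathbb S_M)=\tilde\Theta\left(\frac{\beta^2}{\varepsilon^2}+\min\Big\{M\Big(1+\frac{\beta}{D\varepsilon}\Big),\frac1\varepsilon\Big\}\right).
$$

*The same formula holds for $\mathrm{QC}^{\mathrm{tree}}_k$, with $k$ in place of $D$, for every $k\ge6$.*

In particular, when $\beta^2/\varepsilon^2\le M\le1/\beta$, size $\tilde\Theta(\beta/\varepsilon)$ is necessary and sufficient for near-optimal query complexity. For example, take $M=K^2$, $\beta=K^{-2}$ and $\varepsilon=K^{-3}$. Up to logarithmic factors, the optimal numbers of labels are as follows.

| Learner | Labels |
|---|---|
| Passive | $K^4$ |
| Active, with an output class of VC dimension $D$, where $6\log_2(2M)\le D\le K$ | $K^3/D$ |
| Active, unrestricted | $K^2$ |

### 3.1 Refinements: Constant VC Dimension and Known Marginals

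The VC dimension of $\mathbb S_M$ grows with $M$, so Theorem 1 leaves open whether a size depending only on $\mathsf d$ would suffice. For evaluation cost, we rule this out.

**Theorem 4.** *Fix $c\in(0,1/2)$. For every sufficiently large integer $K$, there is a class $\mathbb C$ of VC dimension $O(1/c)$ such that, with $\beta=K^{-2}$, $\varepsilon=K^{-3}$ and $k=\lfloor K^{1-2c}\rfloor$,*

$$
\mathrm{QC}_a(\varepsilon;\beta,\mathbb C)=\tilde O(K^2)\qquad\text{and}\qquad\mathrm{QC}^{\mathrm{tree}}_k(\varepsilon;\beta,\mathbb C)=\Omega\big(K^{2+c}/\log^2K\big).
$$

For capacity, it is essential that $\mathbb H$ be chosen without knowledge of the marginal.

**Theorem 5.** *Let $|\mathbb C|=N<\infty$. For every marginal $P_X$, there is a class $\mathbb H$ of at most $N^3$ classifiers, depending on $\mathbb C$, $\beta$ and $P_X$, such that over distributions with this marginal, learning with outputs in $\mathbb H$ has query complexity $\tilde O(\beta^2/\varepsilon^2+N)$.*

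Thus the capacity demanded by Theorem 1 serves to record information about the *unlabeled* distribution. A small hypothesis class adapted to the marginal can save polynomially many labels over every equally small class fixed in advance.

## 4 Construction and Outline of the Analysis

### 4.1 The Hard Distributions

Set

$$
L=\lceil\log_2(144/\varepsilon)\rceil\ge11,\qquad\eta=\beta/L^2 .
$$

Let $p\in(0,1]$ be a sparsity parameter, to be chosen roughly as the reciprocal of the size budget. For $s\in\{-1,1\}^M$ and $t\in[0,1]$, let $\pi_{s,t}$ be the distribution on $\{-1,0,1\}^M$ with independent coordinates

$$
x_i=\begin{cases}s_i&\text{with probability }pt,\\-s_i&\text{with probability }p(1-t),\\0&\text{with probability }1-p.\end{cases}
$$

The *profile* of a classifier $h$ is the function $f_{h,s}(t)=\pi_{s,t}(h=1)$. We call $h$ *$s$-tame* if its profile is within $\varepsilon/8$, uniformly on $[0,1]$, of a polynomial of degree less than $L$.

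We next choose a joint law for $t$ and the label. On polynomials of degree less than $L$, with the supremum norm on $[0,1]$, the functional $g\mapsto\frac12(g(\eta)-g(0))$ has norm at most $\eta L^2=\beta$, by Lemma 6(a). By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\lambda_+-\lambda_-$ on $[0,1]$ of total variation at most $\beta$. The functional vanishes on constants, so $\lambda_+$ and $\lambda_-$ have the same mass $b\le\beta/2$. With $\delta_t$ denoting a point mass, define

$$
\nu_1=\lambda_+,\qquad\nu_0=\lambda_-+\tfrac12\delta_\eta+\big(\tfrac12-2b\big)\delta_0 .
$$

Then $\nu_0+\nu_1$ is a probability measure, and

$$
\int g\,d(\nu_0-\nu_1)=(1-2b)\,g(0)\qquad\text{whenever }\deg g<L.\tag{3}
$$

To sample from $P_s$, draw $(t,Y)$ according to $\Pr(t\in A,\,Y=y)=\nu_y(A)$, and then draw $X\sim\pi_{s,t}$.

### 4.2 Principles and Outline of the Proof

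**A tie that tame predictors cannot break:** Under $P_s$, the $M$ stumps $\mathbb 1[x_i=s_i]$ all have error rate $b$. By (3), no tame predictor does appreciably better (Lemma 7).

**Small predictors are tame:** A tree of depth at most $1/p$ rarely reads many nonzero coordinates, so its profile is close to a low-degree polynomial (Lemma 8). The main step is to reach the same conclusion, for some $s$, from a VC bound alone (Lemma 9). Counting the members of $\mathbb H$ on the whole domain would lose a factor of $M$. Instead, we express an $L$-th finite difference of the profile as an average over random configurations of few points. Each configuration is unchanged when certain blocks of $s$ are negated. This symmetry turns the difference into a Rademacher chaos, and Sauer's lemma is needed only on the configuration. Whitney's theorem then converts small finite differences into polynomial approximation.

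**Searching for a slightly better concept:** Finally, we change labels of total mass $3\varepsilon$ so as to favor one of the stumps. A learner whose predictor already beats all the stumps by a sufficient margin can ignore this change. AVID's early-stopping rule exploits this possibility. A learner confined to tame predictors must locate the change, which requires many queries (Lemma 10).

## 5 Conclusions and Summary of the Appendices

For decision stumps, the query complexity of agnostic active learning can depend polynomially on the permitted size of the predictor, and the size used by AVID is optimal in the worst case up to logarithmic factors. Appendix A discusses related work, and Appendix B states the standard inequalities we use. Appendix C proves Theorem 1. Appendix D proves Theorem 2 and Corollary 3. Appendix E proves Theorems 4 and 5. Appendix F gives extensions and open questions.

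## A Related Work

**Agnostic Active Learning:** General algorithms begin with Balcan, Beygelzimer, and Langford (2006). The lower bound in (1) is due to Kääriäinen (2006), Beygelzimer, Dasgupta, and Langford (2009), and Hanneke and Yang (2015). The closest work to ours is Hanneke (2025), who identifies early stopping as the obstacle to making AVID proper. We know of no published lower bound relating agnostic query complexity to the capacity of an arbitrary output class.

**Proper Learning and Aggregation:** In passive binary classification, properness can cost a logarithmic factor, in both the realizable case (Bousquet, Hanneke, Moran, and Zhivotovskiy, 2020) and the agnostic case (Hanneke, Larsen, and Zhivotovskiy, 2024). In the realizable case, a majority of three concepts is optimal in expectation (Aden-Ali, Høgsgaard, Larsen, and Zhivotovskiy, 2024).

Stronger separations are known for infinite label spaces. Proper learning can fail altogether (Daniely and Shalev-Shwartz, 2014), as can finite aggregation (Asilis, Høgsgaard, and Velegkas, 2025). The latter work also quantifies degrees of improperness. Høgsgaard, Larsen, and Zou (2026) give related results for regression. Our separation uses binary labels and a finite class, and its capacity version is not limited to aggregates of concepts.

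**Background of the Technique:** Constructing hard mixtures by moment matching is standard in functional estimation (Lepski, Nemirovski, and Spokoiny, 1999; Wu and Yang, 2019). Reducing a Boolean function to a univariate profile and applying Markov's inequality is familiar from Nisan and Szegedy (1994). Lemma 9 draws on the symmetrization of U-processes (Arcones and Giné, 1993), and on the use of hypercontractivity to limit what a short message reveals about a hidden string (Gavinsky, Kempe, Kerenidis, Raz, and de Wolf, 2007). Lemma 10 adapts the search argument of Dasgupta (2005). Lemma 12 is a variant of the selective sampling rule of Castro, Hellström, and van Erven (2023).

## B Standard Inequalities

Call a pair $(t,a)$ *admissible* if $t,a\ge0$ and $t+La\le1$. For such a pair, define

$$
\nabla_a^Lf(t)=\sum_{r=0}^L(-1)^{L-r}\binom Lr f(t+ra).
$$

**Lemma 6.**

(a) (Markov; see DeVore and Lorentz, 1993.) *A polynomial $g$ of degree at most $L$ satisfies $\sup_{[0,1]}|g'|\le2L^2\sup_{[0,1]}|g|$.*

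(b) (Whitney's theorem, with the constant of Sendov, 1987.) *If $f$ is continuous on $[0,1]$ and $|\nabla_a^Lf(t)|\le\omega$ for all admissible $(t,a)$, then some polynomial $g$ of degree less than $L$ satisfies $\sup_{[0,1]}|f-g|\le6\omega$.*

(c) (Bonami; see O'Donnell, 2014, Chapter 9.) *If $Z$ is a polynomial of degree at most $L$ in independent uniform signs, then $\|Z\|_q\le(q-1)^{L/2}\|Z\|_2$ for every $q\ge2$.*

(d) (Sauer; see Blumer et al., 1989.) *A class of VC dimension at most $D$ induces at most $(m+1)^D$ labelings of $m$ points, and at most $(em/D)^D$ if $m\ge D\ge 1$.*

(e) (Blumer et al., 1989.) *Fix $h^\star\in\mathbb C$. With probability at least $49/50$, every concept agreeing with $h^\star$ on $O((\mathsf d/\varepsilon)\log(1/\varepsilon))$ independent draws from $P_X$ disagrees with it on mass at most $\varepsilon/4$.*

## C Proof of Theorem 1: The Lower Bound

We use the notation of Section 4.1, and begin with the error rates under $P_s$.

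**Lemma 7.** *Each stump $h_i=\mathbb 1[x_i=s_i]$ has $\mathrm{er}_{P_s}(h_i)=b$. Each $s$-tame classifier $h$ has $\mathrm{er}_{P_s}(h)\ge b-\varepsilon/4$.*

**Proof.** For any classifier $h$,

$$
\mathrm{er}_{P_s}(h)=\int(1-f_{h,s})\,d\nu_1+\int f_{h,s}\,d\nu_0=b+\int f_{h,s}\,d(\nu_0-\nu_1).
$$

The profile of $h_i$ is $pt$, so (3) gives the first claim. If $g$ witnesses that $h$ is tame, then $g(0)\ge f_{h,s}(0)-\varepsilon/8\ge-\varepsilon/8$. Since $\nu_0+\nu_1$ has mass one, the last integral is at least $(1-2b)g(0)-\varepsilon/8\ge-\varepsilon/4$. ∎

**Lemma 8.** *If $p\le1/k$, then every $h\in\mathbb T_k(\mathbb S_M)$ is $s$-tame, for every $s$.*

**Proof.** We can compute $h$ by a ternary tree that reads at most $k$ coordinates on each path, none of them twice. Consider a leaf reached after reading $r_0$ zeros, $r_+$ coordinates equal to $s_i$, and $r_-$ coordinates equal to $-s_i$. Its probability under $\pi_{s,t}$ is $(1-p)^{r_0}(pt)^{r_+}(p(1-t))^{r_-}$. Summing over the leaves labeled $1$ with $r_++r_-<L$ gives a polynomial of degree less than $L$.

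Each newly read coordinate is nonzero with conditional probability $p$. The leaves with $r_++r_-\ge L$ therefore have total probability at most $\binom kLp^L\le1/L!\le2^{-L}\le\varepsilon/8$. ∎

The next lemma is the main step of the proof.

**Lemma 9.** *Suppose $M\le2^L$, $1\le D\le2^L$, and $p=1/(64DL^2)$. For every class $\mathbb H$ on $\{-1,0,1\}^M$ with $\mathrm{VC}(\mathbb H)\le D$, there is an $s$ for which every $h\in\mathbb H$ is $s$-tame.*

**Proof.** Put $q=4DL^2$ and $n=16q=1/p$. Fix an admissible pair $(t,a)$. We first show that, for uniformly random $s$,

$$
\mathbb E_s\max_{h\in\mathbb H}\big|\nabla_a^Lf_{h,s}(t)\big|^q\le2^{3DL^2}\,2^{-Lq}.\tag{4}
$$

*Representing the difference.* Assign each coordinate, independently of the others and of $s$, to at most one of the following blocks:

- to $B_+$ with probability $pt$;
- to $B_-$ with probability $p(1-t-La)$;
- to $B_{j,u}$ with probability $pa$, for each $(j,u)\in[L]\times[n]$.

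These probabilities sum to $p(1-La)+La\le1$. Denote the assignment by $B$. For $A\subseteq[M]$, let $s_A$ be the vector equal to $s$ on $A$ and zero elsewhere. For $\mathbf u\in[n]^L$ and $\sigma\in\{-1,1\}^L$, define

$$
x_s(\mathbf u,\sigma)=s_{B_+}-s_{B_-}+\sum_{j=1}^L\sigma_j\,s_{B_{j,u_j}}\in\{-1,0,1\}^M .
$$

Fix $s,\mathbf u,\sigma$, and suppose $\sigma$ has $r$ positive entries. Over the choice of $B$, the coordinates of this point are independent. Coordinate $i$ equals $s_i$ with probability $p(t+ra)$, and equals $-s_i$ with probability $p(1-t-La)+(L-r)pa=p(1-t-ra)$. The point therefore has law $\pi_{s,t+ra}$. Since $\prod_j\sigma_j=(-1)^{L-r}$, we obtain $\nabla_a^Lf_{h,s}(t)=\mathbb E_BZ_h(s,B)$, where

$$
Z_h(s,B)=n^{-L}\sum_{\mathbf u}c_{\mathbf u}(h),\qquad c_{\mathbf u}(h)=\sum_\sigma\Big(\prod_{j}\sigma_j\Big)h\big(x_s(\mathbf u,\sigma)\big).
$$

By Jensen's inequality, the left side of (4) is at most $\mathbb E_{B,s}\max_h|Z_h(s,B)|^q$.

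*Symmetrizing.* Let $\xi_{j,u}$ be independent uniform signs. Obtain $s^\xi$ from $s$ by multiplying its entries in each block $B_{j,u}$ by $\xi_{j,u}$. Then $(s^\xi,B)$ has the same law as $(s,B)$. Moreover, $x_{s^\xi}(\mathbf u,\sigma)=x_s(\mathbf u,\sigma')$ with $\sigma'_j=\sigma_j\xi_{j,u_j}$. Changing variables in the sum over $\sigma$ gives

$$
Z_h(s^\xi,B)=n^{-L}\sum_{\mathbf u}c_{\mathbf u}(h)\prod_{j=1}^L\xi_{j,u_j},\tag{5}
$$

where the coefficients are those computed from $(s,B)$.

Condition on $(s,B)$. The monomials in (5) are orthonormal, and $|c_{\mathbf u}(h)|\le2^L$. Thus (5) has $L_2$ norm at most $2^Ln^{-L/2}$. By Lemma 6(c), its $L_q$ norm is at most $(4q/n)^{L/2}=2^{-L}$.

The coefficients depend on $h$ only through its values at the points $x_s(\mathbf u,\sigma)$, of which there are at most $(2n)^L$. By Lemma 6(d), the number of distinct polynomials (5) is at most

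$$
\big((2n)^L+1\big)^D\le(3n)^{LD}\le2^{3DL^2}.
$$

Here we used $3n=192L^2D\le4^L\cdot2^L$. Bounding the maximum of the $q$-th powers by their sum proves (4).

*Passing to all differences.* There are at most $(16^L+1)^2\le2^{9L}\le2^{DL^2}$ admissible pairs whose entries are multiples of $16^{-L}$. Summing (4) over these pairs gives at most $2^q2^{-Lq}$. Hence some $s$ satisfies $|\nabla_a^Lf_{h,s}(t)|\le2\cdot2^{-L}$ for all such pairs and all $h\in\mathbb H$.

Coupling the coordinates shows that every profile is $M$-Lipschitz. Given any admissible pair, round $t$ and $a$ down to multiples of $16^{-L}$. The pair remains admissible, and each point $t+ra$ moves by at most $(L+1)16^{-L}\le8^{-L}$. The difference changes by at most $2^LM8^{-L}\le2^{-L}$.

All admissible differences are therefore at most $3\cdot2^{-L}$ in absolute value. By Lemma 6(b), each profile is within $18\cdot2^{-L}\le\varepsilon/8$ of a polynomial of degree less than $L$. ∎

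We now turn an inability to beat the concepts into a query lower bound.

**Lemma 10.** *Let $P$ be a distribution, let $h_1,\dots,h_M\in\mathbb C$, and let $A_i\subseteq\{h_i=1\}$ for each $i$. Suppose that $b'\le\beta$ and $\alpha,w>0$ satisfy:*

1. *$\mathrm{er}_P(h_i)\le b'$ for all $i$, and $\mathrm{er}_P(h)\ge b'-\varepsilon$ for all $h\in\mathbb H$;*
2. *$P(A_i\times\{0\})\ge\alpha\ge3\varepsilon$ for all $i$, and no point lies in more than $w$ of the sets $A_i$;*
3. *$\alpha M/w\ge12\beta$.*

*Then $\mathrm{QC}(\varepsilon;\beta,\mathbb C,\mathbb H)\ge\alpha M/(5w\varepsilon)$.*

**Proof.** Put $\gamma_i=3\varepsilon/P(A_i\times\{0\})\le3\varepsilon/\alpha\le1$. Obtain $P_i$ from $P$ by changing the label of an example in $A_i\times\{0\}$ to $1$ with probability $\gamma_i$. Writing $u_i(h)=P(h(X)=1\mid X\in A_i,Y=0)$, we have

$$
\mathrm{er}_{P_i}(h)=\mathrm{er}_P(h)+3\varepsilon\big(1-2u_i(h)\big).\tag{6}
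$$

In particular, $\mathrm{er}_{P_i}(h_i)\le b'-3\varepsilon\le\beta$. Call $h\in\mathbb H$ *good for $i$* if $\mathrm{er}_{P_i}(h)\le b'-2\varepsilon$. A successful run under $P_i$ must return such a predictor.

If $h$ is good for $i$, then (6) gives $\mathrm{er}_P(h)\le b'+\varepsilon\le2\beta$. Together with condition 1, it also gives $u_i(h)\ge2/3$. Hence, if $h$ is good for $G\ge1$ indices,

$$
\tfrac23\alpha G\le\sum_iP\big(h(X)=1,\,X\in A_i,\,Y=0\big)\le w\,\mathrm{er}_P(h)\le2\beta w .
$$

By condition 3, $G\le M/4$.

Consider a learner meeting the guarantee with $Q$ queries. Draw its pool $(X_j,Y_j)$ from $P$, along with independent uniform variables $U_j\in[0,1]$. Changing $Y_j$ to $1$ whenever $X_j\in A_i$ and $U_j\le\gamma_i$ produces a pool from $P_i$. Use the same internal randomness in all runs.

Run the learner on the original pool, halting it if it attempts more than $Q$ queries. This run is independent of the $U_j$. Given the run, the probability that some queried label is different in the $i$-th pool is at most $\sum_{j\text{ queried}}\gamma_i\mathbb 1[X_j\in A_i]$. The average of this bound over $i$ is at most $3\varepsilon wQ/(\alpha M)$.

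If no queried label differs and the run under $P_i$ succeeds, then the original run returns a predictor that is good for $i$. Averaging the success probabilities over $i$ yields

$$
\frac9{10}\le\frac14+\frac{3\varepsilon wQ}{\alpha M},
$$

which implies the claim. ∎

**Proof of Theorem 1.** For a class $\mathbb H$ of VC dimension at most $D$, take $p=1/(64DL^2)$. For $\mathbb H=\mathbb T_k(\mathbb S_M)$, take $p=1/k$. Put $\mu=\min\{Mp\eta,1\}$. Since $\eta=\beta/L^2$ and $L=\Theta(\log(1/\varepsilon))$, both claims amount to a lower bound of $\Omega(\mu/\varepsilon)$.

If $p\eta<12\varepsilon$, then $\mu/\varepsilon\le12\min\{M,1/\varepsilon\}$. If $\mu<144\beta$, then $\mu/\varepsilon\le144\beta^2/\varepsilon^2$. In either case the lower bound in (1) suffices, so assume $p\eta\ge12\varepsilon$ and $\mu\ge144\beta$.

In the capacity case, this implies $D\le1/p\le2^L$. In both cases $2^Lp\eta\ge1$. Thus, if $M>2^L$, we may set all but the first $2^L$ coordinates to zero and replace $M$ by $2^L$ without changing $\mu$. Lemma 8 or Lemma 9 now supplies an $s$ for which every member of $\mathbb H$ is $s$-tame.

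Apply Lemma 10 with $P=P_s$, $b'=b$, $h_i=\mathbb 1[x_i=s_i]$, and

$$
A_i=\big\{x:\ x_i=s_i\ \text{ and }\ |\{j\ne i:x_j=s_j\}|\le2Mp\eta\big\}.
$$

Lemma 7 gives condition 1. By independence and Markov's inequality for the count, $\pi_{s,\eta}(A_i)\ge p\eta/2$. Since $\nu_0\ge\frac12\delta_\eta$, condition 2 holds with $\alpha=p\eta/4$ and $w=1+2Mp\eta$. Finally, $\alpha M/w\ge\mu/12\ge12\beta$, which is condition 3. The query complexity is therefore at least $\mu/(60\varepsilon)$. ∎

## D Proof of Theorem 2: The Upper Bound

For a set $V$ of classifiers, let $\mathrm{DIS}(V)$ be the set of points on which its members do not all agree. We use the following facts about AVID.

**Lemma 11** (Hanneke, 2025, Theorem 5 and Lemmas 11, 17, 20, 22)**.** *Let $r\in(0,1)$, suppose $\inf_{\mathbb C}\mathrm{er}_P\le\beta$, and fix $h^\star\in\mathbb C$ with $\mathrm{er}_P(h^\star)<\inf_{\mathbb C}\mathrm{er}_P+r/10^4$. Run AVID with accuracy $r$ and confidence parameter $1/50$. With probability at least $49/50$, all of the following hold.*

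1. *It makes $O\big(\mathsf d\beta^2/r^2+\mathsf d\min\{\mathfrak s,1/r\}\log^2(e/r)\big)$ queries.*
2. *Its output has excess error at most $r$, and has the form (2) with $J\le14\beta/r$.*
3. *Either it stops early with an output of error rate less than $\mathrm{er}_P(h^\star)$, or its final set $V$ of surviving concepts contains $h^\star$ and satisfies $P_X(\mathrm{DIS}(V))\le5\beta+\mathfrak sr$.*

The bound on $J$ holds because each region added to $\Delta$ contributes new mass greater than $r/(2\cdot1.1^3)$, by his Lemma 11, while $P_X(\Delta)\le5\beta$, by his Lemma 20.

To choose among the survivors, we use exponential weights with selective sampling.

**Lemma 12.** *Let $F$ be a finite set of classifiers with $\min_F\mathrm{er}_P\le2\beta$. There is a learner which, with probability at least $24/25$, returns $\hat h\in F$ with $\mathrm{er}_P(\hat h)\le\min_F\mathrm{er}_P+\varepsilon/2$, using a number of queries at most*

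$$
O\left(\Big(\frac{\beta^2}{\varepsilon^2}+\frac{P_X(\mathrm{DIS}(F))}{\varepsilon}\Big)\log|F|\right).
$$

**Proof.** Assume $|F|\ge2$. Set $\kappa=\varepsilon/(10^4\beta)$ and $T=\lceil400\ln|F|/(\kappa\varepsilon)\rceil$. In round $j\le T$, use the distribution $\rho_j(h)\propto\exp(-\kappa\sum_{i<j}z_i(h))$ on $F$, where the $z_i$ are defined as follows.

On a fresh instance $X_j$, let $\hat y_j$ be the $\rho_j$-majority label and let $a_j\le1/2$ be the weight of the minority. If $a_j=0$, make no query and set $z_j=0$. Otherwise, query with probability $q_j=\max\{a_j,2\kappa\}$. Let $I_j$ indicate a query, let $e_j=\mathbb 1[Y_j\ne\hat y_j]$, and set

$$
z_j(h)=\mathbb 1[h(X_j)\ne\hat y_j]\,\big(1-2e_jI_j/q_j\big).
$$

Return a draw $\hat h$ from $\frac1T\sum_j\rho_j$.

We have $\kappa z_j\ge-1$, and $e^{-u}\le1-u+u^2$ for $u\ge-1$. The logarithm of the total weight therefore increases in round $j$ by at most $-\kappa\langle\rho_j,z_j\rangle+\kappa^2\langle\rho_j,z_j^2\rangle$. Comparing with the weight of a best classifier $h^\circ\in F$ gives

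$$
\sum_j\big(\langle\rho_j,z_j\rangle-z_j(h^\circ)\big)\le\frac{\ln|F|}\kappa+\kappa\sum_j\langle\rho_j,z_j^2\rangle.\tag{7}
$$

Let $\ell_j=\rho_j\{h:h(X_j)\ne Y_j\}$, so that $a_j\le\ell_j$ and $e_j\le2\ell_j$. Averaging over $I_j$ alone, $z_j(h)$ has mean $\mathbb 1[h(X_j)\ne Y_j]-e_j$, and $\langle\rho_j,z_j^2\rangle$ has mean at most $a_j+4e_j\le9\ell_j$. Put $\bar\ell=\frac1T\sum_j\mathbb E\ell_j=\mathbb E\,\mathrm{er}_P(\hat h)$. Taking expectations in (7),

$$
(1-9\kappa)\big(\bar\ell-\mathrm{er}_P(h^\circ)\big)\le\frac{\ln|F|}{\kappa T}+9\kappa\,\mathrm{er}_P(h^\circ)\le\frac\varepsilon{400}+\frac{18\varepsilon}{10^4}.
$$

Thus $\bar\ell\le\mathrm{er}_P(h^\circ)+\varepsilon/100\le3\beta$.

The query probability in round $j$ is at most $\ell_j+2\kappa\mathbb 1[X_j\in\mathrm{DIS}(F)]$. The expected number of queries is therefore at most $T(3\beta+2\kappa P_X(\mathrm{DIS}(F)))$, which has the stated order. Apply Markov's inequality to this count and to the nonnegative variable $\mathrm{er}_P(\hat h)-\mathrm{er}_P(h^\circ)$, allowing failure probability $1/50$ for each. ∎

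**Proof of Theorem 2.** Let $J=\lfloor(k-4)/2\rfloor\ge k/7$, and let $\mathbb H_k$ consist of all predictors (2) with this $J$. They are given by one Boolean function of $2J+4\le k$ concepts. The class contains $\mathbb C$, as well as all predictors (2) with fewer regions.

Fix $h^\star\in\mathbb C$ with excess error less than $\varepsilon/10^4$, and put $r=\max\{\varepsilon,14\beta/J\}$. If $r\ge1$, set $V=\mathbb C$. Otherwise run AVID with accuracy $r$, and suppose the event of Lemma 11 holds. If AVID stops early, its output belongs to $\mathbb H_k$ and is accurate enough, so we return it. In every remaining case we have a set $V\ni h^\star$ with

$$
P_X(\mathrm{DIS}(V))\le\min\{1,\,5\beta+\mathfrak sr\}.
$$

Take $O((\mathsf d/\varepsilon)\log(1/\varepsilon))$ fresh unlabeled examples. Form $F\subseteq V$ by choosing one representative of each labeling that $V$ induces on them. Lemma 6(d) gives $\log|F|=O(\mathsf d\log(1/\varepsilon))$. By Lemma 6(e), with probability at least $49/50$, we have $\min_F\mathrm{er}_P\le\inf_{\mathbb C}\mathrm{er}_P+\varepsilon/2\le2\beta$.

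Apply Lemma 12 to $F$ on fresh data. The output lies in $\mathbb C$ and has excess error at most $\varepsilon$. The query bound follows from Lemmas 11 and 12, because

$$
\frac{5\beta+\mathfrak sr}{\varepsilon}\le\frac{5\beta^2}{\varepsilon^2}+\mathfrak s\Big(1+\frac{98\beta}{k\varepsilon}\Big).
$$

The total failure probability is at most $1/50+1/50+1/25<1/10$. ∎

**Proof of Corollary 3.** The lower bounds follow by combining (1) with Theorem 1. The upper bound for trees is Theorem 2, with $\mathsf d\le\log_2(2M)$ and $\mathfrak s<2M$. For capacity, take $k=\lfloor D/\log_2(2M)\rfloor\ge6$ and note that $|\mathbb H_k|\le(2M)^k\le2^D$. ∎

## E Proofs of the Refinements

**Proof of Theorem 4.** We restrict the hard distribution to a random sample. Take $M=K^2$, $p=K^{c-1}\le1/k$, $s=(1,\dots,1)$ and $R=\lceil4/c\rceil$. Let $\hat P$ be the empirical distribution of $m=K^{R+7}$ independent draws from $P_s$. Let $\mathbb C$ consist of the restrictions of $h_i=\mathbb 1[x_i=1]$, for $i\le M$, to the sampled instances. Since $|\mathbb C|\le K^2$, (1) gives $\mathrm{QC}_a=\tilde O(K^2)$.

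*The VC dimension.* Put $v=2R+20$. If $2v$ instances are shattered, then some $v$ concepts all equal $1$ on some $v$ sample points. Given the latent variables $t$, the values $h_i(X_j)$ are independent, and each equals $1$ with probability at most $p\le K^{-1/2}$. The probability of such a configuration is thus at most $(mMp^v)^v\le K^{-v}$. With probability tending to one, $\mathrm{VC}(\mathbb C)<2v=O(1/c)$.

*The error rates.* Let $h$ be a tree of depth at most $k$ over $h_1,\dots,h_M$. We may assume no concept is repeated on a path. Let $E_h$ be the set of examples on which $h$ errs and fewer than $R$ of the evaluated concepts equal $1$. As in Lemma 8,

$$
P_s(E_h)\ge\mathrm{er}_{P_s}(h)-(kp)^R\ge\mathrm{er}_{P_s}(h)-K^{-4}.
$$

The set $E_h$ is determined by the tree positions reached with fewer than $R$ ones. There are at most $(k+1)^R\le K^R$ such positions. Each holds a concept, a leaf label, or nothing, so there are at most $(M+3)^{K^R}$ distinct sets $E_h$.

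By Hoeffding's inequality, the probabilities of a fixed set under $\hat P$ and $P_s$ differ by more than $\varepsilon/4$ with probability at most $2\exp(-K^{R+1}/8)$. With probability tending to one, they therefore differ by at most $\varepsilon/4$ for all the sets $E_h$, all the error sets of the $h_i$, and all the sets $A_i\times\{0\}$ defined in the proof of Theorem 1. Fix a sample with this property and the VC bound above.

Put $b'=b+\varepsilon/4\le\beta$. Lemmas 7 and 8 give $\mathrm{er}_{\hat P}(h_i)\le b'$ and, for every tree $h$,

$$
\mathrm{er}_{\hat P}(h)\ge\hat P(E_h)\ge b-\tfrac\varepsilon4-K^{-4}-\tfrac\varepsilon4\ge b'-\varepsilon .
$$

*The query bound.* Here $p\eta=K^{c-3}/L^2$. For large $K$ we have $2Mp\eta<1$, so the $A_i$ are disjoint and we may take $w=1$. With $\alpha=p\eta/8$, we also have $\hat P(A_i\times\{0\})\ge p\eta/4-\varepsilon/4\ge\alpha\ge3\varepsilon$ and $\alpha M\ge12\beta$. Lemma 10, applied to $\hat P$, gives the lower bound $K^{2+c}/(40L^2)$. ∎

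**Proof of Theorem 5.** For $g\in\mathbb C$, let $V_g=\{h\in\mathbb C:P_X(h\ne g)\le6\beta\}$. Let $W_g$ be the set of points at which more than $\sqrt N$ members of $V_g$ disagree with $g$. Then $P_X(W_g)\le6\beta\sqrt N$. Define

$$
\mathbb H=\{h\mathbb 1_{W_g}+h'\mathbb 1_{\mathcal X\setminus W_g}:\ g,h,h'\in\mathbb C\}.
$$

Let $h^\star$ be a best concept. Run AVID with accuracy $\beta$. With probability at least $49/50$, it uses $\tilde O(N)$ queries and returns a predictor of error rate at most $2\beta$. Let $g$ be the concept nearest to this predictor under $P_X$. The distance from the predictor to $g$ is at most its distance to $h^\star$, and hence at most $3\beta$. Thus $\mathrm{er}_P(g)\le5\beta$ and $h^\star\in V_g$.

For $h\in V_g$, put $G_h=\{h\ne g\}\setminus W_g$. Keep $h$ if $P_X(G_h)\le\varepsilon$. Otherwise query $O(\log N)$ fresh examples in $G_h$, and keep $h$ if $g$ errs on at least $3/8$ of them. For a sufficiently large pool, Hoeffding's inequality shows that with probability at least $49/50$, every tested $h$ is kept if $P(g(X)\ne Y\mid X\in G_h)\ge1/2$, and is discarded if this probability is below $1/4$.

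Let $F\subseteq\mathbb H$ consist of the classifiers $h\mathbb 1_{W_g}+h'\mathbb 1_{\mathcal X\setminus W_g}$ with $h\in\mathbb C$ and $h'$ kept. The concept $g$ is always kept. If $h^\star$ is discarded, then $g$ is at least as accurate as $h^\star$ outside $W_g$. Hence $\min_F\mathrm{er}_P\le\mathrm{er}_P(h^\star)$.

Each kept $h$ satisfies $P_X(G_h)\le\varepsilon+4P(g(X)\ne Y,\,X\in G_h)$. No point lies in more than $\sqrt N$ of the sets $G_h$, so

$$
P_X(\mathrm{DIS}(F))\le P_X(W_g)+\sum_{h\text{ kept}}P_X(G_h)\le6\beta\sqrt N+N\varepsilon+20\beta\sqrt N .
$$

Lemma 12 now finishes with $O\big((\beta^2/\varepsilon^2+\sqrt N\beta/\varepsilon+N)\log N\big)$ queries. The middle term is dominated by the sum of the other two. The total failure probability is less than $1/10$. ∎

## F Extensions and Future Directions

**Real-valued Features:** Theorem 1 also holds for the class of all decision stumps $\mathbb 1[x_i\ge a]$ and $\mathbb 1[x_i\le a]$ on $\mathbb R^M$. The hard distributions are supported on $\{-1,0,1\}^M$, each stump reads one coordinate, and Lemma 10 requires only that the $h_i$ belong to the class.

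**Dependence on the VC Dimension:** Corollary 3 is sharp up to logarithms because stumps have logarithmic VC dimension. For general classes, Theorem 2 retains the factor $\mathsf d$ from (1), and we have not determined the joint dependence on $\mathsf d$ and $D$. We also do not know whether Theorem 4 holds with capacity in place of evaluation cost.

**Hypothesis Classes Adapted to the Marginal:** The proof of Theorem 5 counts individual concepts. It would be interesting to know whether, for every VC class and every marginal, some output class of VC dimension $\tilde O(\mathsf d)$ attains the upper bound in (1) up to logarithmic factors.
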